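\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lf}{\mathrm{left}}
\newcommand{\rg}{\mathrm{right}}
\newcommand{\bp}{\noindent\textbf{Proof.}\ }
\newcommand{\ep}{\hfill$\Box$}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}{Proposition}

\title{Unimodal Bandits without Smoothness: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Stochastic Pentachotomy algorithm of Combes and Prouti\`ere for unimodal bandits on an interval. Their main result bounds its regret by $O(\sqrt{T\log T})$ and its optimization error by $O(\sqrt{\log(T)/T})$ when the mean reward falls off from its peak like an unknown power of the distance. We give a short, self-contained proof for both versions of the algorithm, with their original thresholds. Wald's identity bounds the length of a phase, a finite family of likelihood ratios bounds its risk, and one counting inequality then gives the regret and the optimization error together. We also recover the explicit finite-time bounds of the original paper, after two small corrections that we show to be necessary.
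\end{abstract}

\section{Introduction}

In a continuous unimodal bandit problem, a learner picks $T$ points of $[0,1]$ one after another and receives a noisy reward at each. The mean reward $\mu$ is unknown, except that it rises to a peak $x^\star$ and then falls. Combes and Prouti\`ere \cite{cp} introduced the Stochastic Pentachotomy algorithm (SP) and a cheaper variant (SP$'$). Both repeatedly use a sequential test to discard a quarter of an interval. When $\mu(x^\star)-\mu(x)$ behaves like $C|x-x^\star|^\xi$, both have regret $O(\sqrt{T\log T})$ and optimization error $O(\sqrt{\log(T)/T})$, although they are given neither $C$ nor $\xi$ \cite[Theorems 4.5 and 4.6]{cp}.

We give a simpler proof of this result. It differs from the original in three places.
\begin{itemize}
\item \emph{Length of a test.} The original analysis uses a perturbed divergence, an imported lemma that counts deviations of empirical means, and a separate tail bound. We note that the test has stopped by the time a certain random walk crosses a square-root boundary, and apply Wald's identity.
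\item \emph{From tests to the algorithm.} In \cite{cp}, regret and optimization error have separate proofs, each with its own events and its own tuning of the number of phases. We show that the rounds in which the algorithm loses more than $z$ lie in an initial stretch of time of expected length $O(z^{-2}\log T)$. Integrating over $z$ gives both bounds.
\item \emph{Risk of a test.} The original analysis imports a multivariate concentration inequality \cite{mcp}, which is proved with stochastic orders. We use a union bound over a grid of likelihood ratios, and prove it in full.
\end{itemize}
The only outside tools are Pinsker's inequality, Wald's identity and the maximal inequality for martingales. The whole proof is in Appendix~\ref{app:proofs}.

Appendix~\ref{app:constants} compares our constants with those printed in \cite{cp}, and is not needed for the rates. We obtain the printed bounds with two changes: a logarithm is replaced by its positive part, and for SP$'$ with $\xi<1/5$ the leading term of the regret bound is multiplied by $1.21$. If either change is omitted, the statement is false.

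\textbf{Related work.} Searching a unimodal function by shrinking an interval goes back to Kiefer \cite{kiefer}. Noisy versions, under conditions on the slope, are analysed in \cite{ym} and \cite[Section 6.3]{bc}. Agarwal et al.\ \cite{agarwal} sample the three quartile points and discard a quarter, for convex losses; see also \cite{lattimore}. For convex losses, Carpentier et al.\ \cite{crta} recently obtained the sharp optimization error $O(1/\sqrt T)$. Convexity excludes cusps such as $|x-x^\star|^{1/2}$. Bull \cite{bull} adapts to unknown polynomial peaks, up to logarithmic factors, with a different algorithm based on trees. We know of no simpler analysis of SP than that of \cite{cp}. Our comparisons refer to that arXiv text; we have not consulted the later journal version \cite{cpf}.

Our techniques have well-known antecedents. The use of Wald's identity for curved boundaries is classical in sequential analysis; see Siegmund \cite{siegmund}. Our grid is a form of the peeling argument of \cite{gc,mcp}, and multiplying martingales across arms is the device used by Kaufmann and Koolen \cite{kk}. From \cite{cp} we keep the decomposition into phases and the union bound over them. Our Lemma~\ref{lem:two} and Proposition~\ref{prop:gap}(a) are versions of Lemma B.1 and Proposition 1 of that paper, and are proved here.

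\section{Problem Formulation and Notation}

Let $\cU$ be the set of continuous functions $\mu:[0,1]\to[0,1]$ that increase strictly up to some point $x^\star$ and decrease strictly after it. Write $\mu^\star=\mu(x^\star)$. In round $n=1,\dots,T$, where $T\ge2$, the learner uses its past observations to choose an arm $x(n)$, and receives a fresh Bernoulli reward of mean $\mu(x(n))$. This is the reward model of Theorems 4.5 and 4.6 of \cite{cp}. The loss in round $n$, the regret and the optimization error are
\[
\ell_n=\mu^\star-\mu(x(n)),\qquad R(T)=\sum_{n=1}^T\EE[\ell_n],\qquad E(T)=\EE[\ell_T].
\]

\textbf{Notation.} We write $a_+=\max(a,0)$ and $\log^+a=(\log a)_+$. The divergence between Bernoulli laws is $\KL(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, and
\[
\KL^\star(a,b)=\indic\{a<b\}\Big[\KL\big(a,\tfrac{a+b}2\big)+\KL\big(b,\tfrac{a+b}2\big)\Big].
\]
We use three textbook facts. \emph{Pinsker's inequality:} $\KL(a,b)\ge2(a-b)^2$. \emph{Wald's identity:} if $S_t$ is a sum of $t$ bounded i.i.d.\ variables of mean $h$ and $\sigma$ is a bounded stopping time, then $\EE[S_\sigma]=h\EE[\sigma]$. \emph{The maximal inequality:} a nonnegative martingale of mean $1$ reaches the level $a>0$ with probability at most $1/a$.

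\section{Stochastic Pentachotomy Algorithms}

We recall the algorithms of \cite{cp}. They take the horizon $T$ and a parameter $\gamma>1/2$, and run in phases $j=0,1,\dots$, starting from $I_0=[0,1]$. Phase $j$ applies a test to $I_j$, with risk parameter $\zeta=T^{-\gamma}$ and with budget $s$ equal to the number of remaining rounds. The test either uses up the budget or discards an outer quarter of $I_j$, leaving $I_{j+1}$. Thus $|I_j|=(3/4)^j$. SP uses the test IT$_3$, and SP$'$ uses the test IT$_3'$.

\medskip\noindent
\textbf{Interval trimming tests.} On $I=[\underline x,\overline x]$, both tests pull the arms $x_k=\underline x+k|I|/4$, $k=1,2,3$, in cyclic order. Put $\mu_k=\mu(x_k)$. After $n\ge3$ pulls, let $\hat\mu_k$ be the empirical mean of arm $x_k$, and let $\bar t=\lfloor n/3\rfloor$ be the smallest of the three sample sizes. Let $B_\lf$ and $B_\rg$ be the sets of functions in $\cU$ whose peak lies in $[\underline x,x_1)$ and in $(x_3,\overline x]$, respectively. The evidence against the quarter $u\in\{\lf,\rg\}$ is measured by\footnote{The two outcomes are not labelled consistently throughout \cite{cp}. We follow the meaning they have in its proofs (see Lemma B.1 there): a quarter is discarded when the data contradict a peak in that quarter.}
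\begin{align*}
\text{IT}_3:&\quad i_u=\inf_{\lambda\in B_u}\sum_{k=1}^3\KL(\hat\mu_k,\lambda(x_k)),\\
\text{IT}_3':&\quad i_\lf=\KL^\star(\hat\mu_1,\hat\mu_2),\qquad i_\rg=\KL^\star(\hat\mu_3,\hat\mu_2).
\end{align*}
The test stops and discards the quarter $u$ as soon as $\bar t\,i_u\ge f$, with ties broken arbitrarily. The threshold $f=f(s,\zeta)$ is any number such that
\begin{equation}\label{eq:f}
f\ge4\qquad\text{and}\qquad e^{4-f}\big(f\lceil f\log s\rceil/3\big)^3\le\zeta .
\end{equation}
We write $\bar f$ for an upper bound on the thresholds $f(s,T^{-\gamma})$, $s\le T$. The choice made in \cite{cp} is $\bar f=\gamma\log T+9\log\log T+O(1)$, which satisfies \eqref{eq:f} for every $s\le T$. All rates below refer to this choice.

\section{Performance Analysis}

We first bound the risk and the length of one test, and then pass to the whole algorithm.

\subsection{Risk and Length of the Tests}

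Define the \emph{gap} of the interval $I$ by
\[
h(I)=\max_k\mu_k-\min(\mu_1,\mu_3)\ \text{ for IT}_3,\qquad
h(I)=\mu_2-\min(\mu_1,\mu_3)\ \text{ for IT}_3'.
\]
By strict unimodality, $0<h(I)\le1$. The \emph{length} $L$ of a test is its number of pulls.

\begin{theorem}\label{th:test}
Let $\mu\in\cU$, $s\ge1$ and $\zeta\le1$. For either test:\\
(i) the probability of discarding a quarter that contains $x^\star$ is at most $\zeta$;\\
(ii) $\EE[L]\le3(f+2)/h(I)^2$.
\end{theorem}

\subsection{Regret and Optimization Error}

All we need from $\mu$ is that, for some $\xi,c,C_2>0$,
\begin{equation}\label{eq:H}
\mu^\star-\mu(x)\le C_2|x-x^\star|^\xi\ \text{ for all }x,\qquad
h(I)\ge c|I|^\xi\ \text{ for all intervals }I\ni x^\star. \tag{H}
\end{equation}
Throughout, $r=(4/3)^\xi$; this number is written $\psi^{-\xi}$ in \cite{cp}.

\begin{theorem}\label{th:main}
Run SP or SP$'$ on a function $\mu\in\cU$ that satisfies \eqref{eq:H}. Then
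\[
\max\{R(T),\,T E(T)\}\le\frac{C_2}{c}\sqrt{\frac{12(\bar f+2)T}{r^2-1}}
+\mu^\star T^{1-\gamma}\,\frac{\log^+(cr^2\sqrt T)}{\log r}.
\]
In particular, $R(T)=O(\sqrt{T\log T})$ and $E(T)=O(\sqrt{\log(T)/T})$ for every $\gamma>1/2$.
\end{theorem}

Condition \eqref{eq:H} holds for the reward functions considered in \cite{cp}.

\begin{definition}[\cite{cp}]
A function $\mu\in\cU$ belongs to $\cU(C_1,C_2)$, with exponent $\xi>0$, if\\
(P1) $\mu(x)-\mu(y)\ge C_1(|y-x^\star|^\xi-|x-x^\star|^\xi)$ whenever $x$ lies between $y$ and $x^\star$;\\
(P2) $\mu^\star-\mu(x)\le C_2|x-x^\star|^\xi$ for all $x$.
\end{definition}

\begin{proposition}\label{prop:gap}
Let $a_\xi=4^{-\xi}\min(1,2^\xi-1)$ and $a'_\xi=4^{-\xi}\min(1,3^\xi-2^\xi)$.\\
(a) Every $\mu\in\cU(C_1,C_2)$ satisfies \eqref{eq:H}, with $c=C_1a_\xi$ for SP and $c=C_1a'_\xi$ for SP$'$.\\
(b) If $\mu\in\cU$ and $\mu^\star-\mu(x)\sim C|x-x^\star|^\xi$ as $x\to x^\star$, with $C,\xi>0$, then \eqref{eq:H} holds for some $c,C_2>0$.
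\end{proposition}

Part (b) is stated separately because (P1) fails if $\mu'$ vanishes at a point other than $x^\star$. Theorem~\ref{th:main} and Proposition~\ref{prop:gap} together prove the main result of \cite{cp}. With the constants of that paper, it reads as follows.

\begin{corollary}\label{cor:cp}
Let $\mu\in\cU(C_1,C_2)$ and $M=\log^+(TC_1r)/\log r$. Under SP or SP$'$,
\begin{align}
R(T)&\le\kappa\,\frac{2r^{3/2}C_2}{C_1a_\xi}\sqrt{\frac{3T(\bar f+32)}{r-1}}+\mu^\star T^{1-\gamma}M,\label{eq:R}\\
E(T)&\le\frac{C_2}{C_1a_\xi}\sqrt{\frac{24\bar f}{T(r^2-1)}}+\mu^\star T^{-\gamma}M,\label{eq:E}
\end{align}
where $\kappa=1.21$ for SP$'$ with $\xi<1/5$, and $\kappa=1$ in all other cases.
\end{corollary}

\section{Limits on the Constants}

Theorems 4.5 and 4.6 of \cite{cp} are \eqref{eq:R} and \eqref{eq:E} with $\log$ in place of $\log^+$, with $\kappa=1$ throughout, and with an extra factor $3$ in the last term of \eqref{eq:E}. The first two differences cannot be removed.

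\begin{proposition}\label{prop:limits}
(a) Both \eqref{eq:R} and \eqref{eq:E} become false if $\log^+$ is replaced by $\log$.\\
(b) For SP$'$ and all sufficiently small $\xi$, the bound \eqref{eq:R} is false with $\kappa=1.2$.
\end{proposition}

The reason for (b) is that SP$'$ compares each outer arm only with the middle one. If the peak is at an end of $I$, the useful comparison is between arms at distances $|I|/2$ and $3|I|/4$ from it. This produces the factor $3^\xi-2^\xi$, which is less than $2^\xi-1$ when $\xi<1$.

\section{Conclusion}

The guarantees of Stochastic Pentachotomy follow from two properties of its test: it rarely discards the peak, and its expected length is $O(f/h^2)$. Since the intervals are nested, large losses can only occur early, so the same estimate controls the total loss and the last one. The proof of Theorem~\ref{th:main} uses nothing else about the stopping rule, and applies to any test on the three quartile points with these two properties.

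\begin{thebibliography}{99}
\bibitem{agarwal} A.~Agarwal, D.~P. Foster, D.~Hsu, S.~M. Kakade, and A.~Rakhlin. Stochastic convex optimization with bandit feedback. arXiv:1107.1744, 2011.
\bibitem{bc} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. arXiv:1204.5721, 2012.
\bibitem{bull} A.~D. Bull. Adaptive-treed bandits. \emph{Bernoulli}, 21(4):2289--2307, 2015.
\bibitem{crta} A.~Carpentier, C.~Rouyer, A.~Tsybakov, and A.~Akhavan. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938, 2026.
\bibitem{cp} R.~Combes and A.~Prouti\`ere. Unimodal bandits without smoothness. arXiv:1406.7447, 2014.
\bibitem{cpf} R.~Combes, A.~Prouti\`ere, and A.~Fauquette. Unimodal bandits with continuous arms: Order-optimal regret without smoothness. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 4(1), 2020.
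\bibitem{gc} A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. In \emph{COLT}, 2011.
\bibitem{kk} E.~Kaufmann and W.~M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{kiefer} J.~Kiefer. Sequential minimax search for a maximum. \emph{Proc. Amer. Math. Soc.}, 4, 1953.
\bibitem{lattimore} T.~Lattimore. Bandit convex optimisation. arXiv:2402.06535, 2024.
\bibitem{mcp} S.~Magureanu, R.~Combes, and A.~Prouti\`ere. Lipschitz bandits: Regret lower bounds and optimal algorithms. In \emph{COLT}, 2014.
\bibitem{siegmund} D.~O. Siegmund. Some one-sided stopping rules. \emph{Ann. Math. Statist.}, 38, 1967.
\bibitem{ym} J.~Y. Yu and S.~Mannor. Unimodal bandits. In \emph{ICML}, 2011.
\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

We may suppose that each test reads its rewards from three fresh, independent, infinite i.i.d.\ sequences. Its empirical means are then defined for every $n\ge3$, even after it has stopped. Put
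\[
Z(n)=\bar t\sum_{k=1}^3\KL(\hat\mu_k,\mu_k),\qquad D=\{Z(n)\ge f\text{ for some }3\le n\le s\}.
\]
The two lemmas used below are proved in Section~\ref{sec:tech}.

\subsection{Proof of Theorem~\ref{th:test}}

\step{Proof of (i) (Risk).} By symmetry, suppose that $\mu\in B_\lf$. Then $\bar t\,i_\lf\le Z(n)$: for IT$_3$ take $\lambda=\mu$, and for IT$_3'$ apply Lemma~\ref{lem:two} with $\mu_1\ge\mu_2$. So the peak can be discarded only on the event $D$, and it suffices to show that $\PP[D]\le\zeta$.

For $s\ge2$, condition \eqref{eq:f} gives $f\ge4+3\log(f\lceil f\log2\rceil/3)$. Substituting $f\ge4$ gives $f\ge8$, and substituting again gives $f\ge12$. If $s\le2$, then $D$ is empty. If $s\ge3$, then $9/f+2\log f\le f-2\le(f-2)\log s$, which rearranges to $3+\frac23f\log(fs)\le\frac13f^2\log s$. Lemma~\ref{lem:dev} with $z=f$ and condition \eqref{eq:f} now give $\PP[D]\le\zeta$.

\step{Proof of (ii) (Length).} By symmetry, suppose that $\mu_1\le\mu_3$. Then $h:=h(I)=\mu_l-\mu_1$ for some $l\in\{2,3\}$, with $l=2$ for IT$_3'$. Every $\lambda\in B_\lf$ has $\lambda(x_1)\ge\lambda(x_l)$, so Lemma~\ref{lem:two} gives $i_\lf\ge(\hat\mu_l-\hat\mu_1)_+^2$ for both tests.

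Let $S_t$ be the sum of the first $t$ rewards of $x_l$ minus that of $x_1$. This is a random walk with drift $h$ and steps at most $1$. After $3t$ pulls we have $\bar t\,i_\lf\ge(S_t)_+^2/t$. Hence $L\le3\sigma$, where
\[
\sigma=\min\big(s,\ \inf\{t\ge1:S_t\ge\sqrt{ft}\}\big).
\]
Since $S_{\sigma-1}\le\sqrt{f\sigma}$, Wald's identity and the inequality of arithmetic and geometric means give
\[
h\EE[\sigma]=\EE[S_\sigma]\le\EE\big[\sqrt{f\sigma}\big]+1\le\frac h2\EE[\sigma]+\frac f{2h}+1 .
\]
Thus $\EE[\sigma]\le f/h^2+2/h\le(f+2)/h^2$. \ep

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:main}

Set
\[
w_j=C_2r^{-j},\qquad A=\frac{C_2}c\sqrt{\frac{3(\bar f+2)}{r^2-1}},\qquad y=\frac A{\sqrt T}.
\]
If $x^\star\in I_j$, then by \eqref{eq:H} every point of $I_j$ has loss at most $w_j$. The three arms of phase $j$ have loss at most $w_{j+1}$, because they lie within $\frac34|I_j|$ of $x^\star$.

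Let $N\ge0$ be the least integer with $w_N\le y$. As $C_2/y\le cr\sqrt T$, we have $N\le\log^+(cr^2\sqrt T)/\log r$. Let $G$ be the event that none of the phases $0,\dots,N-1$ discards $x^\star$. Let $L_j$ be the length of phase $j$ if that phase takes place and $x^\star\in I_j$, and let $L_j=0$ otherwise. Theorem~\ref{th:test}, applied conditionally on the past at the start of each phase, gives
\[
\PP[G^c]\le NT^{-\gamma},\qquad \EE[L_j]\le3(\bar f+2)r^{2j}/c^2 .
\]
For $z\ge y$, put $V(z)=\sum_{j:\,w_{j+1}>z}L_j$. Either this sum is empty, or it has a last index $J$ and
\begin{equation}\label{eq:V}
\EE[V(z)]\le\frac{3(\bar f+2)}{c^2}\cdot\frac{r^{2(J+1)}}{r^2-1}=\frac{A^2}{w_{J+1}^2}<\frac{A^2}{z^2}.
\end{equation}

We claim that \emph{on $G$, if $\ell_n>z\ge y$, then $n\le V(z)$.} Indeed, let round $n$ belong to phase $j$. If $j\ge N$, then $x(n)$ and $x^\star$ both lie in $I_N$, so $\ell_n\le w_N\le y$, a contradiction. Hence $j<N$, so $x^\star\in I_j$ and $w_{j+1}\ge\ell_n>z$. Therefore $V(z)\ge L_0+\dots+L_j\ge n$.

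By the claim, both $\sum_n\indic\{\ell_n>z\}$ and $T\indic\{\ell_T>z\}$ are at most $V(z)$ on $G$. We use $\ell_n\le y+\int_y^\infty\indic\{\ell_n>z\}\,dz$ on $G$, and $\ell_n\le\mu^\star$ on $G^c$, to conclude that
\[
\max\{R(T),\,TE(T)\}\le Ty+\int_y^\infty\frac{A^2}{z^2}\,dz+\mu^\star T\,\PP[G^c]\le2A\sqrt T+\mu^\star NT^{1-\gamma}.
\]
This is the stated bound. \ep

\subsection{Proof of Proposition~\ref{prop:gap}}

(a) The first half of \eqref{eq:H} is (P2). For the second, suppose by symmetry that $x^\star\in[x_2,\overline x]$. If $x_{k+1}\le x^\star$ and $d=4(x^\star-x_{k+1})/|I|$, then (P1) gives
\[
\mu_{k+1}-\mu_1\ge\mu_{k+1}-\mu_k\ge C_1(|I|/4)^\xi\big((d+1)^\xi-d^\xi\big).
\]
For SP$'$, take $k=1$, so that $d\in[0,2]$. For SP, take the largest $k\in\{1,2\}$ with $x_{k+1}\le x^\star$, so that $d\in[0,1]$. In both cases the left side is at most $h(I)$. The right side is monotone in $d$, and evaluating it at the ends of the range gives the result.

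(b) The first half of \eqref{eq:H} is immediate. On an interval $I\ni x^\star$, the function $\mu$ differs from $\mu^\star-C|x-x^\star|^\xi$ by $o(|I|^\xi)$, uniformly as $|I|\to0$. The calculation in (a) thus gives $h(I)\ge\frac12Ca'_\xi|I|^\xi$ whenever $|I|$ is less than some $\Delta>0$. The intervals with $|I|\ge\Delta$ form a compact family, on which $h$ is continuous and positive. \ep

\subsection{Technical results}\label{sec:tech}

\begin{lemma}\label{lem:two}
If $a,b,p,q\in[0,1]$ and $p\ge q$, then $\KL(a,p)+\KL(b,q)\ge\KL^\star(a,b)\ge(b-a)_+^2$.
\end{lemma}
\bp We may assume that $a<b$. The segment from $(p,q)$ to $(a,b)$ meets the diagonal at a point $(m,m)$, and neither divergence increases along it. So the left side is at least
\[
\KL(a,m)+\KL(b,m)=\KL^\star(a,b)+2\,\KL\big(\tfrac{a+b}2,m\big)\ge\KL^\star(a,b).
\]
The second inequality of the lemma is Pinsker's, applied to both terms of $\KL^\star$. \ep

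\begin{lemma}\label{lem:dev}
For $z\ge1$ and $s\ge3$, we have $\PP\big[\max_{3\le n\le s}Z(n)\ge z\big]\le e^{4-z}\big(3+\tfrac23z\log(zs)\big)^3$.
\end{lemma}
\bp Call \emph{levels} the number $0$ and the numbers $e^{3i/z}/s$ for integers $0\le i\le\frac z3\log(zs)$. Rounding any $d\ge0$ down to a level $d'$ gives
\[
d'\ge e^{-3/z}\min(d,z)-1/s .
\]
Let $Q_k$ be the set of $q\in[0,1]$ for which $\KL(q,\mu_k)$ is a level. Each positive level is attained at most twice, so $|Q_k|\le3+\frac23z\log(zs)$. For $q\in Q_1\times Q_2\times Q_3$, let $\Lambda_q(n)$ be the likelihood ratio of the first $n$ rewards under the means $(q_k)$ against the true means $(\mu_k)$. It is a nonnegative martingale of mean $1$. By the maximal inequality and a union bound, it suffices to show that $Z(n)\ge z$ forces $\log\Lambda_q(n)\ge z-4$ for some such $q$.

Let $d_k=\KL(\hat\mu_k,\mu_k)$. By continuity, there is $q_k\in Q_k$ between $\mu_k$ and $\hat\mu_k$ with $\KL(q_k,\mu_k)=d_k'$. The average contribution of a pull of $x_k$ to $\log\Lambda_q(n)$ is
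\[
\hat\mu_k\log\frac{q_k}{\mu_k}+(1-\hat\mu_k)\log\frac{1-q_k}{1-\mu_k}
=d_k'+(\hat\mu_k-q_k)\log\frac{q_k(1-\mu_k)}{\mu_k(1-q_k)}\ge d_k',
\]
since the two factors in the last product have the same sign. (If $q_k$ or $\mu_k$ is $0$ or $1$, then almost surely $q_k=\hat\mu_k$, and the contribution is exactly $d'_k$.) As $1\le\bar t\le s/3$, the inequality $Z(n)=\bar t\sum_kd_k\ge z$ implies
\[
\log\Lambda_q(n)\ge\bar t\sum_kd_k'\ge e^{-3/z}\,\bar t\sum_k\min(d_k,z)-1\ge e^{-3/z}z-1\ge z-4,
\]
as required. \ep

\section{Numerical constants}\label{app:constants}

Let $\rho=1$ for SP and $\rho=a_\xi/a'_\xi$ for SP$'$. Then $\rho=1$ when $\xi\ge1$. For SP$'$ and $\xi<1$,
\[
\rho=\frac{2^\xi-1}{3^\xi-2^\xi}=\frac{\int_1^2(u/2)^{\xi-1}du}{\int_2^3(u/2)^{\xi-1}du}.
\]
The last expression decreases in $\xi$, and tends to $\log2/\log(3/2)<1.71$ as $\xi\to0$.

\subsection{Proof of Corollary~\ref{cor:cp}}

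Apply Theorem~\ref{th:main} with $c=C_1a_\xi/\rho$. Since $c\le C_1/r$, its second term is at most $\mu^\star T^{1-\gamma}M$.

\step{Regret.} The first term of Theorem~\ref{th:main}, divided by the first term of \eqref{eq:R} with $\kappa=1$, is at most $\rho/\sqrt{r^3(r+1)}$. This ratio is always below $1.71/\sqrt2<1.21$. It is below $1$ if $\rho=1$. It is also below $1$ if $\xi\ge1/5$, since then $\rho^2<2.35$ and $r^3(r+1)>2.44$.

\step{Optimization error.} If $\rho=1$, then \eqref{eq:E} follows from $12(\bar f+2)\le24\bar f$. For the remaining case we gain a factor $3/4$, using the notation of Appendix~\ref{app:proofs}.

Suppose that $D$ does not occur and that $L>3t$, where $t\ge1$. Then $S_t<\sqrt{ft}$, and Pinsker's inequality gives $(S_t-ht)^2\le tZ(3t)<ft$. Hence $t<4f/h^2$. It follows that $L\le12(f+2)/h^2$ outside $D$.

In Section~\ref{sec:main}, now let $G$ be the smaller event that $D$ occurs in none of the phases $0,\dots,N-1$. We still have $\PP[G^c]\le NT^{-\gamma}$. For $z\ge y$, the sum $V(z)$ involves only these phases, so the summation in \eqref{eq:V} gives $V(z)<4A^2/z^2$ on $G$. Thus $V(2y)<T$, and the claim gives $\ell_T\le2y$ on $G$. The integral for $E(T)$ may therefore be stopped at $2y$, which replaces $2A\sqrt T$ by $\frac32A\sqrt T$. This proves \eqref{eq:E}, because $\bar f\ge12$ and so $\frac{27}4\rho^2(\bar f+2)\le20(\bar f+2)\le24\bar f$. \ep

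\subsection{Proof of Proposition~\ref{prop:limits}}

(a) Take $\mu(x)=\frac12-Cx$, with $\xi=1$ and $C_1=C_2=C$. Fix $T$ and let $C\to0$. With $\log$ in place of $\log^+$, both right sides tend to $-\infty$.

(b) Fix $\xi<1/5$ and take $\mu(x)=\frac12-\xi x^\xi$. Then $x^\star=0$, $C_1=C_2=\xi$, and $\mu(1-\mu)\ge v:=\frac14-\xi^2$. Use the threshold $f=\bar f\sim\gamma\log T$ in every phase, and let $T\to\infty$. By Lemma~\ref{lem:dev}, with probability $1-o(1)$ we have $Z(n)<\sqrt f$ throughout the first $\lceil\log T/\log r\rceil$ phases. We work on this event.

None of these phases discards $x^\star$. So $I_j=[0,(3/4)^j]$, and phase $j$ can trim only when $\bar t\,\KL^\star(\hat\mu_3,\hat\mu_2)\ge f$. Put $h=\mu_2-\mu_3=\xi a'_\xi r^{-j}$ and $m=(\mu_2+\mu_3)/2$. For $k=2,3$,
\[
\KL(\hat\mu_k,m)-\KL(\hat\mu_k,\mu_k)=\int_{\mu_k}^m\frac{q-\hat\mu_k}{q(1-q)}\,dq\le\frac{h^2}{8v}+\frac{h|\hat\mu_k-\mu_k|}{2v},
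\]
and $|\hat\mu_k-\mu_k|\le f^{1/4}/\sqrt{\bar t}$ by Pinsker's inequality. By Lemma~\ref{lem:two} with $p=q=m$, trimming requires
\[
f\le\sqrt f+\frac{\bar th^2}{4v}+\frac{f^{1/4}\sqrt{\bar th^2}}{v},
\]
and hence $\bar th^2\ge(4v-o(1))f$, uniformly in $j$. Reaching phase $j$ therefore takes at least $K(r^{2j}-1)$ rounds, where
\[
K=\frac{(12v-o(1))f}{(\xi a'_\xi)^2(r^2-1)} .
\]
In particular, for large $T$ the phases considered cover all $T$ rounds. If round $n$ lies in phase $j$, then $\ell_n\ge\xi4^{-\xi}r^{-j}\ge\xi4^{-\xi}(1+n/K)^{-1/2}$. Summing over $n$ gives $R(T)\ge(2-o(1))\,\xi4^{-\xi}\sqrt{KT}$.

As $T\to\infty$, the ratio of this lower bound to the first term of \eqref{eq:R} with $\kappa=1$ tends to
\[
4^{-\xi}\rho\sqrt{\frac{4v}{r^3(r+1)}},
\]
while the second term of \eqref{eq:R} is $o(\sqrt T)$. As $\xi\to0$, the displayed quantity tends to $\log2/(\sqrt2\log(3/2))>1.208$. \ep

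\end{document}
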